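# On the Capacity of the Two-Hop Half-Duplex Relay Channel With Intersymbol Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A half-duplex (HD) relay can convey information through the pattern in which it switches between listening and transmitting. For memoryless links, this pattern may be drawn by independent coin tosses. We ask how the relay should switch when the links have intersymbol interference (ISI). We consider two complex Gaussian links with at most $L+1$ taps, known at all nodes, and average power $P$ at source and relay. First, we show that for all taps and powers the capacity is within two bits of the rate obtained by letting each hop use the best part of its own band, even when the two parts coincide. Second, for fixed taps, we determine the capacity up to a term that vanishes as $P\to\infty$. The expression is in closed form for two-tap links and when one link is flat. In the latter case, every asymptotically optimal switching pattern has the local statistics of an explicit determinantal point process. Third, we show that a stationary switching law chosen without knowledge of the taps has a worst-case high-power loss of order at least $\log L$, and that coin tosses attain this order.

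## I. Introduction

A two-hop relay channel connects a source to a destination through one relay, with no direct link. If the relay is HD, each time slot serves either reception or transmission. Kramer [3] observed that the resulting schedule can itself carry information. Building on this and on [2], Zlatanov, Jamali, Ng, and Schober [1] reduced the capacity for memoryless links to an optimization over the fraction of listening slots. Their relay switches symbol by symbol, and its schedules are drawn by independent coin tosses. Constant-gap results for flat Gaussian links are given in [4].

With ISI, the positions of the listening slots matter, and not only their number. The relay cannot filter samples that it does not hear, so the first hop is a filtered signal sampled on the listening set. The second hop is a filter driven on the complement of that set. One set must therefore suit two channels and also be random enough to carry information.

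Earlier work covers parts of this problem. Relay channels with ISI were studied without the switching constraint in [5], and ISI channels with random erasures in [6]. Chen, Goldsmith, and Eldar showed that a sub-Nyquist receiver with analog preprocessing does best by extracting the strongest part of the band [7]. They also showed that random mixing keeps the loss of a channel-blind sampler bounded on multiband channels [8]. Such preprocessing is unavailable to an HD relay. For a fixed point-to-point multi-antenna channel, activating antenna subsets with probabilities proportional to determinants is optimal at high power [9]. We are not aware of a constant-gap or high-power capacity result for symbol-by-symbol HD switching over ISI links.

In this paper, we give both. We also identify the optimal schedule when one link is flat, and we determine the order of the price of a channel-independent schedule. The existence of a set that suits both hops comes from Gurvits's method of stable polynomials [10], applied to a product of two polynomials as in [11], [12].

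Section II describes the model. Section III gives the capacity results and the coding scheme. Section IV evaluates the capacity for particular links, Section V gives numerical values, and Section VI concludes.

## II. System Model

Logarithms are natural, $[n]=\{1,\dots,n\}$, $h_b$ is the binary entropy function, and $\int g$ is the mean of $g(\omega)$ over the circle.

### A. Channel Model

Link $i\in\{1,2\}$ has complex taps $h_{i,0},\dots,h_{i,L}$, not all zero, where $L\ge1$. Its *spectrum* is $S_i(\omega)=|\sum_l h_{i,l}e^{-\mathrm jl\omega}|^2$. By the Fejér–Riesz theorem, every nonzero, nonnegative trigonometric polynomial of degree at most $L$ is such a spectrum. The link is *flat* if $S_i$ is constant. The outputs at relay and destination are

$$
Y_{1,t}=\mathbf 1\{X_{2,t}=0\}\Big(\sum_l h_{1,l}X_{1,t-l}+N_{1,t}\Big),\qquad
Y_{2,t}=\sum_l h_{2,l}X_{2,t-l}+N_{2,t}.
$$

The noise variables are independent $\mathcal{CN}(0,1)$, and the inputs vanish for $t\le0$. As in [1], the HD constraint acts slot by slot, and the relay hears no echo of its own signal.

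In a code of length $n$, the source input $X_1^n$ is a function of the uniform message $W$, and $X_{2,t}$ is a function of $Y_1^{t-1}$. Both nodes satisfy $\mathbb E\|X_i^n\|^2\le nP$. Thus, power is averaged over all slots, whereas [1] averages over the active ones. The capacity is denoted by $C(P)$.

### B. Schedules

The *schedule* is the random set $A=\{t\in[n]:X_{2,t}=0\}$, and $B$ always denotes its complement. The schedule may depend on the noise.

A *family* with rate $R(P)$ consists, for each $P$, of a sequence of codes with $n\to\infty$, rate $R(P)$, and vanishing error probability. For families, $o(1)$ denotes a term that vanishes when first $n\to\infty$ and then $P\to\infty$.

Let $\nu$ be a stationary law on subsets of $\mathbb Z$. A family *has schedule law* $\nu$ if, seen from a uniformly chosen slot, every finite listen/transmit pattern has its $\nu$-probability up to $o(1)$.

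### C. Determinants and Entropy

Let $K_S$ be the Toeplitz matrix with entries $\int S(\omega)e^{\mathrm j(s-t)\omega}$, and let $K_S[A]$ be its principal submatrix on $A$. Put $T_m(S)=K_S[[m]]$ and $d_S(A)=\log\det K_S[A]$. We abbreviate $K_i=K_{S_i}$ and $d_i=d_{S_i}$. We use the following facts [17], [18].

1. *Szegő's theorem.* The eigenvalues of $T_m(S)$ are asymptotically distributed as $S(\omega)$, and $\epsilon_m(S):=d_S([m])/m-\int\log S$ decreases to zero.

2. *Fischer's inequality.* The function $d_S$ is subadditive on disjoint sets. Applied to single points and to complements, this gives $|d_S(A)|\le c_Sm$ for all $A\subseteq[m]$.

3. *Blocks.* Split $[km]$ into intervals $I_1,\dots,I_k$ of length $m$. For $A\subseteq[km]$,
$$0\le\sum_r d_S(A\cap I_r)-d_S(A)\le km\,\epsilon_m(S).\tag{1}$$
Indeed, the middle term is the total correlation of $k$ Gaussian vectors. By data processing, it is largest for $A=[km]$.

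4. *Interlacing.* For $A\subseteq[m]$, the $k$-th largest eigenvalue of $K_S[A]$ is at most that of $T_m(S)$, and the $k$-th smallest is at least that of $T_m(S)$. Hence, for $0\le\beta'\le\beta$,
$$0\le d_{S+\beta'}(A)-d_S(A)\le m\int\log(1+\beta/S)+o(m),\tag{2}$$
uniformly in $A$. The integral tends to zero with $\beta$.

5. *Circulant embedding.* Let $n=m+L$ and $\omega_k=\omega_0+2\pi k/n$. The $n\times n$ matrix $\hat K_S$ with entries $\frac1n\sum_kS(\omega_k)e^{\mathrm j(s-t)\omega_k}$ has eigenvalues $S(\omega_k)$ and leading block $T_m(S)$. Except in Appendix D, we take $\omega_0=0$, so that $\hat K_S$ is circulant.

For $z>0$, define the mixed determinant (cf. [22])

$$Z_m(z)=\sum_{A\subseteq[m]}z^{|A|-|B|}\det K_1[A]\,\det K_2[B].$$

It is submultiplicative in $m$, so $\Psi(z)=\lim_m\frac1m\log Z_m(z)$ exists. Put

$$\Gamma=\inf_{z>0}\Psi(z),\qquad \Gamma_m=\frac1m\log\min_{z>0}Z_m(z).$$

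By (1), $\Gamma$ can be computed to any accuracy:

$$\Gamma_m-\epsilon_m(S_1)-\epsilon_m(S_2)\le\Gamma\le\Gamma_m.\tag{3}$$

Let $z_m$ minimize $Z_m$. Comparing $Z_m(1)\le(\int S_1+\int S_2)^m$ with the terms $A=[m]$ and $A=\emptyset$ shows that $\log z_m$ is bounded. Let $\mu_m$ be the law on subsets of $[m]$ proportional to the terms of $Z_m(z_m)$. Since $z_m$ is a minimizer, $\mathbb E|A|=m/2$ under $\mu_m$. For any law $\pi$ of $A\subseteq[m]$,

$$\Phi(\pi):=H(A)+\mathbb E[d_1(A)+d_2(B)]=m\Gamma_m-\mathbb E(|A|-|B|)\log z_m-D(\pi\|\mu_m).\tag{4}$$

Finally, put $\delta_{i,m}=\frac1m\operatorname{tr}(I+PT_m(S_i))^{-1}$. By Szegő's theorem, this vanishes as $m\to\infty$ and then $P\to\infty$.

## III. Capacity Expressions and Coding Scheme

### A. Capacity Expressions

By Fano's inequality, an achievable rate is asymptotically at most $I(W;Y_1^n)/n$ and at most $I(X_2^n;Y_2^n)/n$. Let $\theta=\mathbb E|A|/n$. If $\theta\in\{0,1\}$, no information reaches the destination. Otherwise, the following lemma applies.

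**Lemma 1.** *With $p_1=P/\theta$ and $p_2=P/(1-\theta)$, every code satisfies*

$$I(W;Y_1^n)\le\mathbb E\log\det(I+p_1K_1[A])+n\min\{\theta,\,3\sqrt{\delta_{1,n}}\},$$

$$I(X_2^n;Y_2^n)\le H(A)+\mathbb E\log\det(I+p_2K_2[B])+n\min\{1-\theta,\,\delta_{2,n}\}.$$

*Proof:* See Appendix A. ∎

Let $S_i^\downarrow$ be the decreasing rearrangement of $S_i$ on $[0,1]$. The rate of link $i$ when its power is spread over the best fraction $\theta$ of the band is

$$G_i(\theta)=\int_0^\theta\log\big(1+PS_i^\downarrow(x)/\theta\big)\,dx,\qquad G_i(0)=0.$$

**Theorem 1.** *For all $L$, all taps, and all $P>0$,*

$$\Big|\,C(P)-\max_{0\le\theta\le1}\min\{G_1(\theta),G_2(1-\theta)\}\Big|\le\log4 .$$

*Thus, the gap is at most two bits. The lower bound is approached by fixed periodic schedules.*

*Proof:* Pass to a subsequence of codes along which $\theta$ converges. By interlacing, $\log\det(I+p_1K_1[A])$ is at most the sum of $\log(1+p_1\lambda)$ over the $|A|$ largest eigenvalues $\lambda$ of $T_n(S_1)$. This sum is concave in $|A|$. By Jensen's inequality and Szegő's theorem, its mean is at most $nG_1(\theta)+o(n)$. The second hop is treated in the same way.

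Since $H(A)\le nh_b(\theta)$, the remaining terms in Lemma 1 contribute at most $1$ and $h_b(\theta)+1-\theta\le\log(1+e)$ per slot. Both are below $\log 4$. Achievability is proved in Section III-B. ∎

**Theorem 2.** *For fixed taps and $P\to\infty$,*

$$C(P)=\tfrac12\log(2P)+\tfrac12\Gamma+o(1).$$

*Moreover, in every family with $R(P)=C(P)-o(1)$, the law $\pi$ of $A\subseteq[n]$ satisfies $D(\pi\|\mu_n)/n=o(1)$.*

*Proof:* We have $\log\det(I+pK_S[A])=|A|\log p+d_{S+1/p}(A)$. Hence, Lemma 1 and (2) with $\beta=1/P$ give

$$R\le\theta\log\frac P\theta+\frac{\mathbb E\,d_1(A)}n+o(1),\qquad
R\le(1-\theta)\log\frac P{1-\theta}+\frac{H(A)+\mathbb E\,d_2(B)}n+o(1).\tag{5}$$

Adding these bounds yields

$$2R\le\log(2P)+\Phi(\pi)/n+o(1).\tag{6}$$

If $R\ge\frac12\log P-O(1)$, then (5) forces $\theta=\frac12+o(1)$. Since $\log z_n$ is bounded, (3), (4), and (6) give

$$2R\le\log(2P)+\Gamma-D(\pi\|\mu_n)/n+o(1).$$

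Both claims follow from this bound and the achievability result in Section III-B. ∎

### B. Coding Scheme

We apply the block Markov scheme of [1], [2] to frames of $m+L$ slots. The last $m$ slots of a frame form its *window*. Fix a law $\pi$ of $A\subseteq[m]$ and powers $p_1,p_2$ with $p_1\mathbb E|A|\le(m+L)P$ and $p_2\mathbb E|B|\le(m+L)P$.

*Frames:* The relay draws $A\sim\pi$, sends independent $\mathcal{CN}(0,p_2)$ symbols on $B$, and is otherwise silent. The source uses the whole frame. Let $\mathbf H_1$ be the $m\times(m+L)$ convolution matrix from the frame to the window, so that $\mathbf H_1\mathbf H_1^*=T_m(S_1)$. Given $A$, the source sends a Gaussian vector with covariance $p_1$ times the projection onto the row space of the rows of $\mathbf H_1$ indexed by $A$. Its mean energy is $p_1|A|$.

*Reception:* The relay keeps its samples on $A$, whose covariance is $I+p_1K_1[A]$. The destination collects the window and the next $L$ slots. It obtains $\tilde Y=\mathbf H_2X_2+N$, where $\mathbf H_2^*\mathbf H_2=T_m(S_2)$. Different frames do not interfere, so they are independent uses of a memoryless relay channel.

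*Codebooks, encoding, and decoding:* Relay codewords consist of independent frames. To each relay codeword we attach a source codebook drawn conditionally on it. In block $b$, the relay sends the codeword of message $b-1$. The source knows that codeword and sends message $b$ from the attached codebook. The rare codewords with excessive power or atypical schedule statistics are replaced by admissible ones.

The decode-and-forward theorem [2], [19] states that every rate below $\min\{I(X_1;Y_1|X_2),I(X_2;\tilde Y)\}$ per frame is achievable in this way.

**Lemma 2.** *We have $C(P)\ge\min\{r_1,r_2\}/(m+L)$, where*

$$r_1=\mathbb E\log\det(I+p_1K_1[A]),\qquad r_2=\mathbb E\log\det(I+p_2K_2[B])+I(A;\tilde Y).$$

*If $p_2\ge P$, then $H(A|\tilde Y)\le m\,h_b(\min\{5\sqrt{\delta_{2,m}},\frac12\})$.*

*Proof:* The numbers $r_1$ and $r_2$ are the two mutual informations above. For the last claim, write $\delta=\delta_{2,m}$. The covariance of $X_2$ is at most $p_2I$. Hence, the linear least-squares estimator $\hat X$ designed for covariance $p_2I$ has mean-square error at most $p_2\delta$ per slot on average.

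Declare $t\in A$ if $|\hat X_t|^2\le p_2\sqrt\delta$. An error requires either $|X_{2,t}-\hat X_t|^2>p_2\sqrt\delta$, or $t\in B$ and $|X_{2,t}|^2\le4p_2\sqrt\delta$. The average error probability is therefore at most $5\sqrt\delta$. Fano's inequality completes the proof. ∎

*1) Achievability in Theorem 2:* Take any laws $\pi_m$ with $\mathbb E|A|=m/2$. The numbers $c_1=\mathbb E\,d_1(A)/m$ and $c_2=(H(A)+\mathbb E\,d_2(B))/m$ are bounded.

To balance the hops, put $\alpha=(c_2-c_1)/\log P$. With probability $|\alpha|$, replace $A$ by $[m]$ if $\alpha>0$ and by $\emptyset$ if $\alpha<0$. The listening fraction becomes $\theta=(1+\alpha)/2$, and the entropy is at least $1-|\alpha|$ times its former value. With $p_1=P/\theta$ and $p_2=P/(1-\theta)$,

$$\frac{r_1}m\ge\theta\log\frac P\theta+c_1-O(|\alpha|),\qquad
\frac{r_2}m\ge(1-\theta)\log\frac P{1-\theta}+c_2-O(|\alpha|)-\frac{H(A|\tilde Y)}m .$$

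By the choice of $\alpha$, both right-hand sides equal $\frac12(\log(2P)+c_1+c_2)$ up to terms that vanish as $m\to\infty$ and then $P\to\infty$. Thus, the scheme achieves

$$R(P)=\tfrac12\log(2P)+\tfrac12\liminf_m\Phi(\pi_m)/m-o(1).\tag{7}$$

For $\pi_m=\mu_m$, the limit is $\Gamma$ by (3) and (4). ∎

*2) Achievability in Theorem 1:* Let $e_k(M)=\sum_{|A|=k}\det M[A]$, which is the $k$-th elementary symmetric function of the eigenvalues of $M$. The next lemma is an instance of the inequalities in [10]–[12].

**Lemma 3.** *For positive definite $n\times n$ circulants $M_1,M_2$ and $0\le k\le n$,*

$$\sum_{|A|=k}\det M_1[A]\det M_2[B]\ge2^{-n}e_k(M_1)\,e_{n-k}(M_2).$$

*Proof:* See Appendix B. ∎

By continuity, it suffices to treat rational $\theta\in(0,1)$. Choose $n=m+L$ such that $k=\theta n$ is an integer. Put $p_1=P/\theta$, $p_2=P/(1-\theta)$, and $M_i=I+p_i\hat K_{S_i}$. Let $\Pi_1$ be the product of the $k$ largest eigenvalues of $M_1$, and $\Pi_2$ the product of the $n-k$ largest eigenvalues of $M_2$.

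The sum in Lemma 3 has at most $2^n$ terms, so some $A$ satisfies $\det M_1[A]\det M_2[B]\ge4^{-n}\Pi_1\Pi_2$. By interlacing, the two factors are at most $\Pi_1$ and $\Pi_2$. Hence, *both* inequalities

$$\det M_1[A]\ge4^{-n}\Pi_1,\qquad\det M_2[B]\ge4^{-n}\Pi_2$$

hold. Deleting the last $L$ indices lowers each log-determinant by at most $L\log(1+p_i\max S_i)$. Moreover, $\frac1n\log\Pi_1\to G_1(\theta)$ and $\frac1n\log\Pi_2\to G_2(1-\theta)$. Apply Lemma 2 to the fixed set $A\cap[m]$ and let $n\to\infty$. ∎

### C. Channel-Independent Schedules

Let $\nu$ be a stationary law with $\nu(0\in A)=\frac12$. By (5), any other listening fraction loses a multiple of $\log P$. Let $\nu_m$ be the law of $A\cap[m]$, and put $J(\nu)=\lim_m\Phi(\nu_m)/m$. The limit exists by subadditivity, and $J(\nu)\le\Gamma$ by (4).

**Lemma 4.** *The best rate of a family with schedule law $\nu$ is $\frac12\log(2P)+\frac12J(\nu)+o(1)$.*

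*Proof:* For achievability, use (7) with $\pi_m=\nu_m$ and $m$ growing with $P$. The guard slots and balancing frames occupy a vanishing fraction of the time, so the schedule law is $\nu$.

For the converse, fix $m$ and cut $[n]$ into intervals of length $m$. Both the entropy and the log-determinants are subadditive. Averaging over the $m$ offsets and using the concavity of entropy gives $\Phi(\pi)/n\le\Phi(\nu_m)/m+o(1)$. Insert this into (6) and let $m\to\infty$. ∎

The worst-case high-power loss of $\nu$ is therefore

$$\Delta_L(\nu)=\sup_{S_1,S_2}\tfrac12\big(\Gamma-J(\nu)\big),$$

where the spectra have degree at most $L$. Only the schedule law is fixed here. The codes may still depend on the taps.

**Theorem 3.** *There is an absolute constant $c$ such that, for all $L\ge1$, every stationary $\nu$ with $\nu(0\in A)=\frac12$ satisfies*

$$\Delta_L(\nu)\ge\tfrac1{12}\log L-c,$$

*and independent fair coin tosses satisfy $\Delta_L(\nu)\le\frac32\log L+c$.*

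*Proof:* See Appendices C and D. ∎

Thus, no single schedule law has a bounded loss on all links, although Theorem 1 shows that a periodic schedule matched to the links does. Among channel-independent laws, the coin tosses of [1] are optimal in order.

## IV. Capacity Examples

### A. One Flat Link

For a function $f$ on the circle with $0\le f\le1$, the *stationary determinantal process* with symbol $f$ is the random set with $\Pr(F\subseteq A)=\det K_f[F]$ for all finite $F$ [13]. We also use the finite version [20]: a law proportional to $\det M[A]$, with $M$ positive semidefinite, has $\Pr(F\subseteq A)=\det Q[F]$ for the *kernel* $Q=M(I+M)^{-1}$. Its complement has kernel $I-Q$.

**Corollary 1.** *If at least one link is flat, then*

$$C(P)=\tfrac12\log(2P)+\tfrac12\min_{z>0}\int\log\big(zS_1+S_2/z\big)+o(1).$$

*Let $z_*$ be the minimizer. Every family with $R(P)=C(P)-o(1)$ has as its schedule law the stationary determinantal process with symbol*

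$$f=\frac{z_*^2S_1}{z_*^2S_1+S_2}.$$

*Proof:* One of the two Toeplitz matrices is a multiple of $I$. Expansion in principal minors gives $Z_n(z)=\det(zT_n(S_1)+T_n(S_2)/z)$, and Szegő's theorem gives $\Psi$. The functions $\frac1n\log Z_n$ are convex in $\log z$, and their limit is strictly convex and coercive. Hence, $z_n\to z_*$.

The law $\mu_n$ is determinantal with kernel

$$Q_n=z_n^2T_n(S_1)\big(z_n^2T_n(S_1)+T_n(S_2)\big)^{-1}.$$

This is a function of one banded Toeplitz matrix $T_n(S)$. For a polynomial $g$, the matrices $g(T_n(S))$ and $T_n(g(S))$ agree outside a bounded number of rows at the two ends. By polynomial approximation, the entries of $Q_n$ far from the ends converge uniformly to those of $K_f$. Thus, under $\mu_n$, the number $N_F$ of translates of $F$ contained in $A$ has mean $n\det K_f[F]+o(n)$.

Pemantle and Peres [14, Thm. 3.2 and the following remark] show that a function $\phi$ that is 1-Lipschitz in Hamming distance satisfies $\Pr(|\phi-\mathbb E\phi|>a)\le5e^{-a^2/(48n)}$ under a determinantal law on $[n]$. Take $\phi=N_F/|F|$. For each $\eta>0$, the event $\mathcal E=\{|N_F/n-\det K_f[F]|>\eta\}$ then has exponentially small $\mu_n$-probability. By data processing and Theorem 2,

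$$\pi(\mathcal E)\le\frac{D(\pi\|\mu_n)+\log2}{-\log\mu_n(\mathcal E)}=o(1).$$

Inclusion-exclusion extends the conclusion to all finite patterns. ∎

In this process, the listening indicators at lag $k\ne0$ have covariance $-|\hat f(k)|^2$, where $\hat f(k)$ is the $k$-th Fourier coefficient of $f$. Hence, listening slots repel each other, and coin tosses are strictly suboptimal when exactly one link is flat.

### B. Two-Tap Links

**Corollary 2.** *Let $L=1$, $a_i=|h_{i,0}|^2+|h_{i,1}|^2$, and $b_i=|h_{i,0}h_{i,1}|^2$. Then*

$$\Gamma=\min_{z>0}\log\frac{a+\sqrt{a^2-4b}}2,\qquad a=za_1+\frac{a_2}z,\quad b=z^2b_1+\frac{b_2}{z^2}.$$

*For identical links, $\Gamma=\log\big(a_1+\sqrt{a_1^2-2b_1}\big)$.*

*Proof:* The tridiagonal determinant $\det K_i[A]$ is a sum over matchings of adjacent points of $A$. Each unmatched point has weight $a_i$ and each matched pair has weight $-b_i$. Summing over $A$ gives the same sum on $[m]$ with weights $a$ and $-b$. Hence, $Z_m=aZ_{m-1}-bZ_{m-2}$ with $Z_0=1$ and $Z_1=a$. Since $a^2>4b$, the larger characteristic root gives $\Psi$. For identical links, $\Psi$ is even and convex in $\log z$, so $z=1$ is optimal. ∎

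### C. Arbitrary Links

Put $\gamma_i=\min_{z>0}\int\log(zS_i+1/z)$.

**Corollary 3.** *For all taps,*

$$\gamma_1+\gamma_2-\log2\le\Gamma\le\gamma_1+\gamma_2-\tfrac12\log2.$$

*Proof:* See Appendix E. ∎

Two scalar optimizations therefore locate the high-power capacity within an interval of a quarter of a bit, for any number of taps. By Corollary 1, the lower bound is exact when one link is flat.

## V. Numerical Examples

Our benchmark is conventional relaying, which alternates long listening and transmission phases. Its rate is $\frac12\log(2P)+\frac14\int\log(S_1S_2)+o(1)$. The table lists the limiting gains over this benchmark, in bits per slot.

| Taps of link 1 | Taps of link 2 | Coin tosses | Capacity |
|---|---|---|---|
| $(1)$ | $(1)$ | 0.500 | 0.500 |
| $(1,1)$ | $(1)$ | 0.683 | 0.689 |
| $(1,1)$ | $(1,1)$ | 0.866 | 0.886 |

Corollary 2 gives $e^\Gamma=2$, $3\sqrt3/2$, and $2+\sqrt2$ for the three rows. For taps $(1,1)$, a run of $\ell$ slots has determinant $\ell+1$. Under coin tosses, each such link therefore adds $\sum_{\ell\ge1}2^{-\ell-2}\log(\ell+1)$ to $J$.

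For longer responses, the gain is unbounded. Let both links have $S(\omega)=|1+e^{\mathrm j\omega}|^{2L}$, so that $\int\log S=0$. Bounding $zS+1/z$ below by $zS$ on $|\omega|\le\pi/2$ and by $1/z$ elsewhere gives $\gamma_i\ge0.583L$. By Corollary 3, the gain is at least $0.84L-0.5$ bits. Here both hops prefer the same half of the band, and switching in time lets both of them use it.

## VI. Conclusion

For two-hop HD relaying over Gaussian links with finite impulse responses, we found the capacity within two bits at every power and up to a vanishing term at high power. When one link is flat, the asymptotically optimal schedule is a determinantal process. The smallest worst-case high-power loss of a channel-independent schedule law is of order $\log L$. The exact capacity at finite power and the constant in front of $\log L$ remain open.

## Appendix

### A. Proof of Lemma 1

*First hop.* Write $V=\mathbf H_1X_1+N$, where $\mathbf H_1$ is the $n\times(n+L)$ convolution matrix and $X_1$ is padded with zeros. The relay observes $(A,V_A)$.

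As a reference, feed the same relay with a $\mathcal{CN}(0,I+p_1T_n(S_1))$ vector. For each fixed set $F$, the event $\{A=F\}$ is determined by $V_F$. Hence, the likelihood ratio of the observed data is the ratio of the two Gaussian marginal densities of $V_A$. With $M_A=I+p_1K_1[A]$, this gives

$$I(W;Y_1^n)\le\mathbb E\big[\log\det M_A+V_A^*M_A^{-1}V_A-\|N_A\|^2\big].$$

The event $\{t\in A\}$ is independent of $N_t$, so $\mathbb E\|N_A\|^2=\theta n$. Also, $\mathbb E\|X_1\|^2/p_1\le\theta n$.

Let $\mathbf G=[\sqrt{p_1}\,\mathbf H_{1,A},\ I]$, where $\mathbf H_{1,A}$ consists of the rows indexed by $A$. Then $M_A=\mathbf G\mathbf G^*$, and $V_A$ is the image under $\mathbf G$ of $(X_1/\sqrt{p_1},N_A)$. Since $\mathbf G^*M_A^{-1}\mathbf G$ is a projection,

$$V_A^*M_A^{-1}V_A\le\|X_1\|^2/p_1+\|N_A\|^2.$$

This gives the remainder $n\theta$.

The same projection property and the triangle inequality give

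$$\|M_A^{-1/2}V_A\|\le\|X_1\|/\sqrt{p_1}+\|M_A^{-1/2}N_A\|.$$

By the Schur complement formula, $N_A^*M_A^{-1}N_A\le N^*M_{[n]}^{-1}N$ for every set $A$. The right-hand side has mean at most $n\delta_{1,n}$, because $p_1\ge P$. By Minkowski's inequality,

$$\mathbb E\,V_A^*M_A^{-1}V_A\le n\big(\sqrt\theta+\sqrt{\delta_{1,n}}\big)^2\le n\theta+3n\sqrt{\delta_{1,n}}.$$

*Second hop.* Give the destination $L$ further outputs, with the relay silent, and call the result $\tilde Y$. Then

$$I(X_2^n;Y_2^n)\le H(A)+I(X_2^n;\tilde Y|A).$$

Given $A$, the input $x$ is supported on $B$, and the noise is independent of it. Take as reference the output law for independent $\mathcal{CN}(0,p_2)$ inputs on $B$. The divergence from this law of the output given $x$ is at most

$$\log\det(I+p_2K_2[B])+\operatorname{tr}(I+p_2K_2[B])^{-1}+\big(\|x\|^2/p_2-|B|\big).$$

The last bracket has nonpositive mean. The trace is at most $|B|$ and, by interlacing, at most $n\delta_{2,n}$. ∎

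### B. Proof of Lemma 3

We follow Gurvits [10]. A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Products, partial derivatives, and real specializations of stable polynomials are stable or identically zero [21]. A stable real polynomial in one variable has only real roots.

For positive definite $M$, the polynomial

$$\det M\cdot\det\big(yM^{-1}+\operatorname{diag}(x)\big)=\sum_Ay^{n-|A|}\det M[A]\prod_{t\in A}x_t$$

is stable, because the matrix on the left has positive definite imaginary part when all variables lie in the upper half-plane. Differentiating in $y$ and setting $y=0$ shows that

$$g_1=\sum_{|A|=k}\det M_1[A]\prod_{t\in A}x_t,\qquad g_2=\sum_{|B|=n-k}\det M_2[B]\prod_{t\in B}x_t$$

are stable. The sum in the lemma is the coefficient of $x_1\cdots x_n$ in $g=g_1g_2$.

By cyclic symmetry and the weighted arithmetic-geometric mean inequality, $g_1(x)\ge e_k(M_1)\prod_tx_t^{k/n}$ for positive $x$, and similarly for $g_2$. Hence, $g(x)\ge c\,x_1\cdots x_n$ with $c=e_k(M_1)e_{n-k}(M_2)$.

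Fix positive $x_1,\dots,x_{n-1}$ and write $g=u_0+u_1x_n+u_2x_n^2$. The coefficients are nonnegative and the roots are real, so $u_1\ge2\sqrt{u_0u_2}$. Therefore,

$$c\,x_1\cdots x_{n-1}\le\inf_{x_n>0}g/x_n=u_1+2\sqrt{u_0u_2}\le2u_1.$$

The polynomial $u_1=\partial_{x_n}g|_{x_n=0}$ is again stable, has nonnegative coefficients, and has degree at most two in each variable. Repeating the step for all $n$ variables proves the lemma. ∎

### C. Proof of the Lower Bound in Theorem 3

In this appendix and the next, implied constants are absolute. We may assume $L\ge14$. Put $\eta=(14/L)^{1/3}\le1$, and let $\sigma(\omega)$ have Fourier coefficients $\operatorname{sech}(\eta k)$. By Poisson summation,

$$\sigma(\omega)=\frac\pi\eta\sum_{r\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi r)}{2\eta}\ge\frac\pi\eta e^{-\pi^2/(2\eta)}.$$

Truncating the Fourier series at degree $\lceil6/\eta^2\rceil$ changes $\sigma$ by at most $\frac4\eta e^{-6/\eta}\le\sigma/2$. Call the truncation $\tilde\sigma$.

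For an integer $1\le q\le q_0:=\lceil1/\eta\rceil$, take $S_1(\omega)=S_2(\omega)=\tilde\sigma(q\omega)$. The degree is at most $14/\eta^3=L$. Replacing $\tilde\sigma$ by $\sigma$ changes each $d_i(A)$ by at most $|A|\log2$.

Cauchy's determinant formula, applied to the points $e^{2\eta t}$, gives

$$\det\big[\operatorname{sech}(\eta(s-t))\big]_{s,t\in A}=\prod_{s<t}\tanh^2(\eta(s-t)).$$

Put $v_k=-2\log\tanh(\eta k)$. This sequence is positive, decreasing, and convex. It satisfies $v_1\ge2\log(1/\eta)$ and $\sum_kv_k\le\pi^2/(4\eta)$.

The Toeplitz matrix of $\sigma(q\omega)$ is a direct sum of copies of $K_\sigma$ over the residue classes modulo $q$. Let $\xi_t=1$ on $A$ and $\xi_t=-1$ on $B$. Then every stationary law satisfies

$$J=-\frac12\sum_{k\ge1}v_k\big(1+\mathbb E\,\xi_0\xi_{qk}\big)+O(1).\tag{8}$$

We choose $q$ by averaging over progressions, an idea that goes back to Roth [15]. Under $\nu$, for every $k\ge1$,

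$$0\le\mathbb E\Big(\sum_{q=0}^{q_0}\xi_{qk}\Big)^2=q_0+1+\sum_{q=1}^{q_0}2(q_0+1-q)\,\mathbb E\,\xi_0\xi_{qk}.$$

The weights in the last sum add up to $q_0(q_0+1)$. Thus, the weighted average of $\mathbb E\,\xi_0\xi_{qk}$ over $q$ is at least $-1/q_0\ge-\eta$. Multiplying by $v_k$ and summing, we find a $q$ with $\sum_kv_k\mathbb E\,\xi_0\xi_{qk}\ge-\pi^2/4$. For this $q$,

$$J(\nu)\le-\tfrac12\sum_kv_k+O(1).$$

Now let $\nu'$ alternate $q$ listening slots and $q$ transmission slots, with a uniform random shift. It has $\mathbb E\,\xi_0\xi_{qk}=(-1)^k$. Convexity gives $\sum_k(-1)^{k-1}v_k\ge v_1/2$. Hence, by (8),

$$\Gamma-J(\nu)\ge J(\nu')-J(\nu)\ge\tfrac14v_1-O(1)\ge\tfrac16\log L-O(1).\qquad∎$$

### D. Proof of the Upper Bound in Theorem 3

Scaling a spectrum does not change $\Gamma-J$, so assume $\max S_i=1$. Let $\mathcal T_i$ be a half of the circle, by measure, on which $S_i$ is largest. It can be taken to be a union of at most $L$ arcs. Put $\tau_i=\int\mathbf 1_{\mathcal T_i}\log S_i$.

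Since $m\Gamma_m=\Phi(\mu_m)$, interlacing, Jensen's inequality, and Szegő's theorem give $\Gamma\le\log2+\tau_1+\tau_2$. Under fair coin tosses, $A$ and $B$ have the same law. It therefore suffices to prove, for one spectrum $S$ with the corresponding $\mathcal T$ and $\tau$, that

$$\lim_{m\to\infty}\tfrac1m\mathbb E\,d_S(A\cap[m])\ge\tau-\tfrac32\log L-O(1).\tag{9}$$

Choose a prime $n$ with $10L^3\le n\le20L^3$, and put $m=n-L$.

*Step 1: Reduction to one window.* Factor $S=s_0|\prod_{l=1}^L(1-\alpha_le^{-\mathrm j\omega})|^2$ with $|\alpha_l|\le1$. Then $\log s_0=\int\log S$ and $s_04^L\ge1$. In particular, $|\tau|\le-\int\log S\le L\log4$.

Write the convolution matrix of the product as $[\mathbf H',\mathbf H'']$, where $\mathbf H'$ has $L$ columns and $\mathbf H''$ is square and unit lower triangular. We have $\|\mathbf H'\|\le2^L$. The matrix $\mathbf H''$ is a product of $L$ bidiagonal matrices whose inverses have norm at most $m$. With $\mathbf E=(\mathbf H'')^{-1}\mathbf H'$, we obtain

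$$m\,\epsilon_m(S)=\log\det(I_L+\mathbf E^*\mathbf E)\le L\log\big(1+(2m)^{2L}\big).$$

Thus, $\epsilon_m(S)=O(1)$. By (1), it suffices to prove the bound in (9) for this one $m$.

*Step 2: Fourier minors.* Draw $A\subseteq[n]$ by coin tosses, and choose $\omega_0$ uniformly and independently. The diagonal entries of $\hat K_S$ are at most one, so Fischer's inequality gives $d_S(A\cap[m])\ge\log\det\hat K_S[A]$.

Put $\ell_k=-\log S(\omega_k)\ge0$, and let $\Omega$ index the $|A|$ smallest $\ell_k$. Keeping one term of the Cauchy–Binet expansion gives

$$\log\det\hat K_S[A]\ge-|A|\log n+2\log|\mathcal D(A,\Omega)|-\sum_{k\in\Omega}\ell_k,\tag{10}$$

where $\mathcal D(A,\Omega)=\det[e^{2\pi\mathrm jtk/n}]_{t\in A,k\in\Omega}$.

Chebotarev's theorem [16] states that every square minor of the Fourier matrix of prime order is nonzero. Hence, $\mathcal D(A,\Omega)$ is a nonzero algebraic integer. Its images under the Galois group of the cyclotomic field are $\pm\mathcal D(rA,\Omega)$ for $r=1,\dots,n-1$, with $rA$ taken modulo $n$. Their product is a nonzero rational integer and has modulus at least one. The law of $A$ is invariant under $A\mapsto rA$, and $\Omega$ depends on $A$ only through $|A|$. Therefore,

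$$\mathbb E\log|\mathcal D(A,\Omega)|\ge0.$$

*Step 3: The selected frequencies.* The set $\Omega_0=\{k:\omega_k\in\mathcal T\}$ has size within $L$ of $n/2$. If $|A|>|\Omega_0|$, complete $\Omega_0$ with the smallest remaining $\ell_k$. This shows that

$$\sum_{k\in\Omega}\ell_k\le\sum_{k\in\Omega_0}\ell_k+\frac{(|A|-|\Omega_0|)^+}{n-|\Omega_0|}\sum_k\ell_k.$$

The first sum on the right has mean $-n\tau$. Given $\omega_0$, the numerator has mean at most $\sqrt n/2+L$. Also, $\mathbb E\sum_k\ell_k\le nL\log4$. Hence, the second term has mean $O(L\sqrt n+L^2)=O(n)$.

Inserting these bounds into (10) gives

$$\mathbb E\,d_S(A\cap[m])\ge n\big(\tau-\tfrac12\log n-O(1)\big).$$

Since $n/m=1+O(L^{-2})$ and $|\tau|=O(L)$, this proves (9). ∎

### E. Proof of Corollary 3

Substituting $u=z^2$ gives $\gamma_i=\min_{u>0}\{\int\log(1+uS_i)-\frac12\log u\}$. Let $n=m+L$.

*Upper bound.* Let $u$ attain $\gamma_2$, so that $\int uS_2/(1+uS_2)=\frac12$. The circulant $Q=u\hat K_{S_2}(I+u\hat K_{S_2})^{-1}$ has constant diagonal $\kappa_n\to\frac12$. Under the determinantal law with kernel $Q$, the probability of equaling $B$ is at most the probability of containing $B$. With Hadamard's inequality, this gives, for $B\subseteq[m]$,

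$$\frac{u^{|B|}\det K_2[B]}{\det(I+u\hat K_{S_2})}\le\det Q[B]\le\kappa_n^{|B|}.$$

Consequently,

$$Z_m(z)\le\det(I+u\hat K_{S_2})\det\Big(zT_m(S_1)+\frac{\kappa_n}{uz}I\Big),$$

and $\Psi(z)\le\int\log(1+uS_2)+\int\log\big(zS_1+\frac1{2uz}\big)$. The minimum of the last integral over $z$ is $\gamma_1-\frac12\log(2u)$. This proves the upper bound.

*Lower bound.* Fix $\beta>0$, let $n$ be even, and put $M_i=\hat K_{S_i}+\beta I$. By Newton's inequalities, $e_k(M_i)$ is log-concave in $k$. Hence, for some $u>0$, the term $k=n/2$ is the largest in $\det(I+uM_i)=\sum_ku^ke_k(M_i)$. Thus,

$$e_{n/2}(M_i)\ge\frac1{n+1}\min_{u>0}u^{-n/2}\det(I+uM_i)\ge e^{n\gamma_i-o(n)}.$$

In the last step, the minimizer lies in $[1/(\max S_i+\beta),1/\beta]$, where the Riemann sums converge uniformly, and $S_i+\beta\ge S_i$.

Apply Lemma 3 with $k=n/2$ and delete the last $L$ indices. For fixed $z$, Fischer's inequality shows that the sum in Lemma 3 is at most a constant times $Z_m(z)$, computed for the spectra $S_1+\beta$ and $S_2+\beta$. By (2),

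$$\Psi(z)+\sum_i\int\log(1+\beta/S_i)\ge\gamma_1+\gamma_2-\log2.$$

Let $\beta\to0$ and take the infimum over $z$. ∎
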